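# Kernel Estimation: Equivalent Spline Smoothers of Any Order for Non-Uniform Designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Filtering the Demmler–Reinsch coefficients of regression data with the Fourier transform of a kernel $K$ gives a spline estimator. Härdle and Nussbaum showed that its weights behave locally like $K$ for piecewise linear splines and equidistant design. They conjectured the same for every order and a general design density. We prove the conjecture for all their kernels, at interior points, for positive Hölder densities and separated designs with discrepancy $O(1/n)$, whenever $h\to0$ and $nh\to\infty$. More can be said when the filter acts on the eigenvalues. For Speckman's minimax spline and for spectral cut-off, equivalence holds at a point if and only if the design is asymptotically uniform there on the scale of the bandwidth. For these two smoothers we also find the exact worst-case order of the error in terms of the local discrepancy of the design.

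**Keywords:** Equivalent kernel, Demmler–Reinsch basis, minimax spline, spectral cut-off, Green's function, local discrepancy.

## 1. Introduction

A kernel smoother multiplies Fourier coefficients by a filter. A spline smoother does the same to the coefficients in a basis which depends on the design and is in general not explicit. The question studied here is when the same filter produces the same local weights in both cases.

Consider observations $Y_i=m(x_i)+e_i$ at points $x_1\le\dots\le x_n$ of $[0,1]$, with empirical measure $\mu_n$ and distribution function $L_n$. Fix an integer $p\ge1$, and suppose that $N\ge p$ of the points are distinct. Write $(f,g)_p=\int D^pf\,D^pg\,dx$. The Demmler–Reinsch basis $\psi_1,\dots,\psi_N$ of the natural splines of degree $2p-1$ with knots $x_i$ satisfies

$$\int\psi_i\psi_j\,d\mu_n=\delta_{ij},\qquad(\psi_i,\psi_j)_p=\gamma_j\delta_{ij},\qquad\gamma_1\le\dots\le\gamma_N .$$

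Coefficients $c_j$ define an estimator and its weight function:

$$\hat m(x)=n^{-1}\sum_iH(x,x_i)Y_i,\qquad H(x,y)=\sum_jc_j\psi_j(x)\psi_j(y).$$

A *filter* is a bounded integrable function $\varphi:[0,\infty)\to\mathbb R$. Its kernel is

$$K(t)=\frac1\pi\int_0^\infty\varphi(k)\cos(kt)\,dk .$$

Given a smoothing parameter $h$, the filter may be applied to the eigenvalues or to their indices:

$$c_j=\varphi(h\gamma_j^{1/2p}),\tag{1.1}$$

$$c_j=\varphi(\pi(j-1)h).\tag{1.2}$$

In (1.1), the filter $(1+k^{2p})^{-1}$ gives the classical smoothing spline. The Pinsker filter $(1-k^p)_+$ gives the minimax spline of Speckman (1985), and $1_{[0,1]}$ gives spectral cut-off.

Härdle and Nussbaum (1994) studied (1.2); their frequency variable is $k/2\pi$. They assumed that $K$ is even and integrable with integral one, and that

$$K\in W_2^1(\mathbb R),\qquad tK'(t)\in L_2(\mathbb R).\tag{1.3}$$

For $p=1$ and $x_i=(i-1/2)/n$ they proved $hH(y+ht,y)\to K(t)$ at interior design points $y$, as $h\to0$ and $nh\to\infty$. In their Section 5 they conjectured an extension to all $p$ and to a general limiting density $\ell$, for designs converging fast enough. We obtain three results.

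* **The conjecture** (Theorem 4). Let $\ell$ be positive and Hölder continuous, and let the design be as regular as the quantiles of $\ell$. Then, for every $p$ and every kernel with (1.3), the estimator (1.2) has equivalent kernel $K$ at interior points, with local bandwidth $h\,\ell(y)^{-1/2p}\int_0^1\ell^{1/2p}$. The only conditions on $h$ are $h\to0$ and $nh\to\infty$.
* **The exact design condition** (Theorem 2). For (1.1) and almost everywhere continuous filters of order $O(k^{-2p})$, it suffices that the design, magnified around the point, tends to Lebesgue measure. No rate is needed, and nothing is assumed elsewhere. The condition is also necessary if the filter is nonnegative, has positive integral and is $o(k^{-2p})$.
* **The exact order of the error** (Theorems 1 and 3). Suppose the magnified design has discrepancy at most $\epsilon+\theta d$ at distance $d\le1/\theta$, with $\theta\le\epsilon$ small. In (1.1), the worst-case error is of order $\epsilon\log(1/\epsilon)+\sqrt\theta$ for spectral cut-off and $\epsilon+\theta\log(1/\theta)$ for the minimax spline. For the smoother filter $(1-k^p)_+^2$ it is of order $\epsilon$.

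Most earlier work concerns the classical spline. Silverman (1984) found its kernel and local bandwidth, and the approximation was refined by Messer (1991), Nychka (1995), Abramovich and Grinshtein (1999) and Eggermont and LaRiccia (2006). Schwarz and Krivobokova (2016) cover regression and penalized splines as well, with proofs for equidistant design. Bach (2026) obtains mean square rates for truncated Demmler–Reinsch smoothers. For general filters we know of no equivalent kernel theorem for these estimators beyond that of Härdle and Nussbaum.

The classical spline involves the Green's function at one negative value of the spectral parameter. A general filter requires it close to the spectrum. We pass from there to the filter by the contour method of Pleijel (1963), which Agmon and Kannai (1967) applied to elliptic operators; Sadov (2011) has a version for Riesz means. Miyazaki (2009) treats spectral functions of operators with Hölder coefficients. In our problem the coefficient is an atomic measure, controlled only weakly and only near one point. Rescaling arguments are familiar from the theory of strings, see Eckhardt, Kostenko and Teschl (2018). Theorem 2 is similar in spirit to the universality criteria of Eichinger, Lukić and Woracek (2024) for orthogonal polynomials.

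## 2. The spline kernel

Fix a point $y$ and a number $\ell_0>0$, which plays the role of the design density at $y$. Extend each $\psi_j$ to the line by polynomials of degree less than $p$. Put

$$b=h\ell_0^{-1/2p},\qquad\nu(B)=\frac{\mu_n(y+bB)}{\ell_0b},\qquad u_j(s)=(\ell_0b)^{1/2}\psi_j(y+bs).\tag{2.1}$$

We call $\nu$ the *magnified design*. The $u_j$ form the Demmler–Reinsch basis of $\nu$, with eigenvalues $\lambda_j=k_j^{2p}$, where $k_j=h\gamma_j^{1/2p}$. For the estimator (1.1),

$$\ell_0b\,H(y+bs,y+bt)=K_\nu(s,t):=\sum_j\varphi(k_j)u_j(s)u_j(t).$$

Thus we have to compare $K_\nu(s,t)$ with $K(s-t)$. In Sections 2–5, $\nu$ may be any finite measure supported on finitely many, and at least $p$, points. Constants $C,c>0$ there depend only on $p$, unless a filter is being held fixed.

**Definition.** Let $0<\theta\le\epsilon$. The measure $\nu$ is *$(\epsilon,\theta)$-uniform at $t$* if

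$$\big|\nu(I)-|I|\big|\le\epsilon+\theta\operatorname{dist}(t,I)$$

for all intervals $I$ with $|I|\le1$ and $\operatorname{dist}(t,I)\le1/\theta$.

Here $\epsilon$ measures the granularity of the design and $\theta$ the drift of its density.

For $\kappa>0$ let $\nu_\kappa(B)=\kappa\nu(B/\kappa)$. This measure has basis $\kappa^{-1/2}u_j(\cdot/\kappa)$ and frequencies $k_j/\kappa$.

**Lemma 2.1.** *Let $\nu$ be $(\epsilon,\theta)$-uniform at $t$. Then, at $\kappa t$, the measure $\nu_\kappa$ is $(\kappa\epsilon,\theta)$-uniform if $\kappa\ge1$, and $(2\epsilon+2\theta/\kappa,\,2\theta/\kappa)$-uniform if $2\theta\le\kappa\le1$.*

*Proof.* The first claim is immediate. For the second, let $|I|\le1$ and $d=\operatorname{dist}(\kappa t,I)\le\kappa/2\theta$. Split $I/\kappa$ into at most $2/\kappa$ intervals of length at most one. Each is within $(d+1)/\kappa\le1/\theta$ of $t$. Hence $|\nu_\kappa(I)-|I||\le2\epsilon+2\theta(d+1)/\kappa$. ∎

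Let $\mathcal H=\{f:D^pf\in L_2(\mathbb R)\}$, and let $\mathcal H_0$ consist of those $f\in\mathcal H$ which vanish on the support of $\nu$. For complex functions, $(\cdot,\cdot)_p$ is understood to be bilinear. By the minimum property of natural splines, $\mathcal H$ is the $(\cdot,\cdot)_p$-orthogonal sum of $\mathcal H_0$ and the span of the $u_j$. Consequently

$$(u_j,f)_p=\lambda_j\int u_jf\,d\nu,\qquad f\in\mathcal H.\tag{2.2}$$

With the norm $\|D^pf\|_2$, the space $\mathcal H_0$ is a Hilbert space with a real reproducing kernel $G_\infty$. For $z\notin[0,\infty)$ define

$$G_z(s,t)=\sum_j\frac{u_j(s)u_j(t)}{\lambda_j-z}+G_\infty(s,t).$$

Checking on each of the two summands of $\mathcal H$, we get

$$(G_z(s,\cdot),f)_p-z\int G_z(s,\cdot)f\,d\nu=f(s),\qquad f\in\mathcal H.\tag{2.3}$$

The continuous counterpart is

$$g_z(x)=\frac1\pi\int_0^\infty\frac{\cos(kx)}{k^{2p}-z}\,dk .$$

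It belongs to $W_2^p(\mathbb R)$, and $g_z(\cdot-s)$ satisfies (2.3) for $f\in W_2^p(\mathbb R)$ with $dx$ in place of $d\nu$. For $z=e^{i\alpha}$ with $0<\alpha\le\pi$, residues give

$$g_z(x)=\frac{i}{2p\,\xi^{2p-1}}\sum_{l=0}^{p-1}\omega^le^{i\omega^l\xi|x|},\qquad\xi=e^{i\alpha/2p},\quad\omega=e^{i\pi/p}.\tag{2.4}$$

Since $\operatorname{Im}(\omega^l\xi)\ge\sin(\alpha/2p)\ge\alpha/\pi p$, we have

$$|D^lg_z(x)|\le\tfrac12e^{-\alpha|x|/\pi p},\qquad x\ne0,\quad0\le l\le p.\tag{2.5}$$

## 3. Comparison with the continuous problem

Let $I$ be an interval of length between $1/2$ and $1$. If a signed measure $\sigma$ satisfies $|\sigma(I')|\le d$ for all subintervals $I'$, then integration by parts gives

$$\Big|\int_If_1f_2\,d\sigma\Big|\le Cd\,\|f_1\|_{W_2^1(I)}\|f_2\|_{W_2^1(I)}.\tag{3.1}$$

We also use the standard inequality

$$\|f\|^2_{W_2^p(I)}\le C\int_I(|f|^2+|D^pf|^2)\,dx.\tag{3.2}$$

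Write $d_I=\sup_{I'\subset I}|\nu(I')-|I'||$. Apply (3.1) to $|f|^2$ and absorb the error in (3.2). This yields a constant $c_0\in(0,1/4]$ such that

$$\|f\|^2_{W_2^p(I)}\le C\Big(\int_I|f|^2d\nu+\int_I|D^pf|^2dx\Big)\qquad\text{if }d_I\le c_0.\tag{3.3}$$

Put $\epsilon_0=c_0/4$.

**Lemma 3.1.** *Let $\nu$ be $(\epsilon,\theta)$-uniform at $s$ and at $t$, with $\epsilon\le\epsilon_0$. If $z=e^{\pm i\alpha}$ and $\epsilon+\sqrt\theta\le\alpha\le\pi$, then*

$$|G_z(s,t)-g_z(s-t)|\le C\Big(\frac\epsilon\alpha+\frac\theta{\alpha^2}\Big).$$

*Proof.* By conjugation we may take $z=e^{i\alpha}$. Write $G=G_z(s,\cdot)$ and $g=g_z(\cdot-t)$. Let $R=\lfloor c_0/2\theta\rfloor$ and divide $J=[t-R,t+R)$ into half-open unit intervals $I$. On each of them,

$$d_I\le c_0,\qquad d_I\le2\epsilon+\theta\operatorname{dist}(t,I).$$

Taking $f=\bar G$ in (2.3) gives

$$\|D^pG\|_2^2-z\int|G|^2d\nu=\overline{G_z(s,s)}.$$

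For $A,B\ge0$ one has $|A-e^{i\alpha}B|\ge(A+B)\sin(\alpha/2)$. Hence, by (3.3),

$$\|G\|^2_{W_2^p(J)}\le C|G_z(s,s)|/\alpha.\tag{3.4}$$

Choose a smooth $\chi$ supported inside $J$, with $0\le\chi\le1$, with $\chi=1$ within $R/2$ of $t$, and with $|D^l\chi|\le C/R$ for $1\le l\le p$. Test the equation for $g$ with $\chi G$, test the equation for $G$ with $\chi g$, and subtract:

$$G_z(s,t)-\chi(s)g(s)=z\int\chi Gg\,(d\nu-dx)+(g,\chi G)_p-(G,\chi g)_p.\tag{3.5}$$

By (3.1), (2.5) and the Cauchy–Schwarz inequality, the integral is at most

$$C\|G\|_{W_2^p(J)}\Big(\sum_Id_I^2e^{-2\alpha\operatorname{dist}(t,I)/\pi p}\Big)^{1/2}\le C\|G\|_{W_2^p(J)}\,\alpha^{-1/2}\Big(\epsilon+\frac\theta\alpha\Big).$$

In the last two terms of (3.5), the products containing no derivative of $\chi$ cancel. The rest is at most $C\theta\alpha^{-1/2}\|G\|_{W_2^p(J)}$. Also $|(1-\chi(s))g(s)|\le e^{-c\alpha/\theta}\le C\theta/\alpha$. Together with (3.4), this gives

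$$|G_z(s,t)-g_z(s-t)|\le C\Big(\frac\epsilon\alpha+\frac\theta{\alpha^2}\Big)\big(1+|G_z(s,s)|^{1/2}\big).$$

The first bracket is at most $2$. Using the inequality with $t=s$, and $|g_z(0)|\le1/2$, we find $|G_z(s,s)|\le C$. The lemma follows. ∎

Apply the lemma to $\nu_\kappa$ with $z=-1$, and note that $G_\infty(s,s)\ge0$. Under the same hypotheses we obtain

$$\sum_j\frac{u_j(s)^2}{\lambda_j+\kappa^{2p}}\le C\kappa^{1-2p},\qquad1\le\kappa\le\epsilon_0/\epsilon.\tag{3.6}$$

The next lemma is a form of Pleijel's inequality. Throughout, $x_+^0$ means $1_{\{x\ge0\}}$.

**Lemma 3.2.** *Let $M$ be a signed measure on $[0,\infty)$ with $\int(1+\lambda)^{-1}d|M|<\infty$, and let $F(z)$ differ from $\int(\lambda-z)^{-1}dM$ by a constant. Let $0<a\le1/2$, $\zeta=e^{ia}$ and $\Gamma=\{e^{i\alpha}:a\le\alpha\le2\pi-a\}$. For $r=0,1,2$,*

$$\Big|\int(1-\lambda)_+^r\,dM-\frac1{2\pi i}\int_\Gamma(1-z)^r\big(F(\zeta)-F(z)\big)dz\Big|\le Ca^{r+2}\int\frac{d|M|}{|\lambda-\zeta|^2}.$$

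*Proof.* By Fubini's theorem it suffices to treat a unit mass at $\lambda$. Then

$$F(\zeta)-F(z)=\frac1{z-\lambda}-\frac1{\zeta-\lambda}=\frac{\zeta-z}{(z-\lambda)(\zeta-\lambda)}.$$

Suppose $|\lambda-1|\ge2a$. The contour term taken over the full circle equals $(1-\lambda)_+^r$. The missing arc has length $2a$, and on it $|1-z|\le a$, $|\zeta-z|\le2a$ and $|z-\lambda|\ge|\zeta-\lambda|/3$. This gives the bound.

Suppose $|\lambda-1|<2a$. Then $a/2\le|\zeta-\lambda|\le3a$, and it suffices to show that the contour term is $O(a^r)$. Write $(1-z)^r=(1-\lambda)^r+(z-\lambda)P(z)$. The integral of a polynomial over $\Gamma$ is minus its integral over the missing arc. So $P(z)$ and $(1-z)^r/(\zeta-\lambda)$ each contribute $O(a^r)$. Finally $|\int_\Gamma dz/(z-\lambda)|\le2\pi$, because the ends of $\Gamma$ are equidistant from $\lambda$ and $\Gamma$ does not meet $[\lambda,\infty)$. ∎

Let $\Delta_r(\kappa;s,t)$ denote the error $K_\nu(s,t)-K(s-t)$ for the filter $(1-(k/\kappa)^{2p})_+^r$. Define

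$$\rho_0=\epsilon\log(1/\epsilon)+\sqrt\theta,\qquad\rho_1=\epsilon+\theta\log(1/\theta),\qquad\rho_2=\epsilon .$$

**Lemma 3.3.** *Let $\nu$ be $(\epsilon,\theta)$-uniform at $s$ and at $t$, with $\epsilon\le\epsilon_0/4$. For all $\kappa>0$ and $r=0,1,2$,*

$$|\Delta_r(\kappa;s,t)|\le C(1+\kappa^{2p})\rho_r .$$

*Proof.* First let $\kappa=1$; for this step $\epsilon\le\epsilon_0$ is enough. Let $M$ be $\sum_ju_j(s)u_j(t)\delta_{\lambda_j}$ minus the image of $\pi^{-1}\cos(k(s-t))\,dk$ under $k\mapsto k^{2p}$. Apply Lemma 3.2 with $F(z)=G_z(s,t)-g_z(s-t)$ and $a=\epsilon+\sqrt\theta$. By Lemma 3.1,

$$\int\frac{d|M|}{|\lambda-\zeta|^2}\le\frac{\operatorname{Im}\{G_\zeta(s,s)+G_\zeta(t,t)+g_\zeta(0)\}}{\sin a}\le\frac Ca.\tag{3.7}$$

Moreover $|F(\zeta)|\le C$ and $|\int_\Gamma(1-z)^rdz|\le2a^{r+1}$. Therefore

$$|\Delta_r(1;s,t)|\le C\int_a^\pi\alpha^r\Big(\frac\epsilon\alpha+\frac\theta{\alpha^2}\Big)d\alpha+Ca^{r+1}\le C\rho_r .$$

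For general $\kappa$, the quantity $\Delta_r(\kappa;s,t)$ equals $\kappa$ times $\Delta_r(1;\kappa s,\kappa t)$ computed for $\nu_\kappa$. Put $\kappa_-=4\theta/\epsilon_0$ and $\kappa_+=\epsilon_0/\epsilon$. Lemma 2.1 and the first step give

$$|\Delta_r(\kappa;s,t)|\le\begin{cases}C\kappa\,\rho_r(\kappa\epsilon,\theta)\le C\kappa^2\rho_r,&1\le\kappa\le\kappa_+,\\[2pt] C\kappa\,\rho_r(2\epsilon+2\theta/\kappa,\,2\theta/\kappa)\le C\rho_r,&\kappa_-\le\kappa\le1.\end{cases}$$

In the two remaining ranges we bound $K_\nu$ and $K$ separately. We have $|K|\le\kappa$ and $|K_\nu(s,t)|\le E(\kappa)$, where

$$E(\kappa)=\max_{x\in\{s,t\}}\sum_{k_j\le\kappa}u_j(x)^2 .$$

If $\kappa<\kappa_-$, the first step for $\nu_{\kappa_-}$ gives $E(\kappa)\le E(\kappa_-)\le C\kappa_-\le C\theta$, and also $\kappa\le C\theta$. If $\kappa>\kappa_+$, then (3.6) at $\kappa_+$ gives $E(\kappa)\le C\kappa^{2p}\kappa_+^{1-2p}\le C\kappa^{2p}\epsilon$, and also $\kappa\le C\kappa^2\epsilon$. Since $\theta\le\epsilon\le\rho_r$, the proof is complete. ∎

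## 4. Filtering by eigenvalue

Let $\mathcal F_r$ be the class of filters of the form

$$\varphi(k)=\int_{(0,\infty)}\big(1-(k/\kappa)^{2p}\big)_+^r\,\Pi(d\kappa),\qquad\|\varphi\|_r:=\int(1+\kappa^{2p})\,|\Pi|(d\kappa)<\infty,$$

with a signed measure $\Pi$. To find $\Pi$, put $f(\lambda)=\varphi(\lambda^{1/2p})$. If $f$ and its derivatives decay fast enough, Taylor's formula shows that, in the variable $\Lambda=\kappa^{2p}$, it is the measure $(-1)^{r+1}\Lambda^r\,df^{(r)}(\Lambda)/r!$. In particular,

$$\varphi_r(k):=(1-k^p)_+^r\in\mathcal F_r,\qquad r=0,1,2.$$

Here $\varphi_0$ is spectral cut-off and $\varphi_1$ is the Pinsker filter. The Gaussian filter $e^{-k^2}$ is in $\mathcal F_2$. Integrating Lemma 3.3 against $\Pi$ proves our first theorem.

**Theorem 1.** *Let $r\in\{0,1,2\}$ and $\varphi\in\mathcal F_r$. If $\nu$ is $(\epsilon,\theta)$-uniform at $s$ and at $t$, with $\epsilon\le\epsilon_0/4$, then*

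$$|K_\nu(s,t)-K(s-t)|\le C\|\varphi\|_r\,\rho_r,$$

*where $C$ depends only on $p$.*

There is no restriction on $|s-t|$.

Now consider a sequence $\nu_n$, for instance the magnified designs obtained from arbitrary sequences $y$, $h$ and $\ell_0$. The relevant condition is

$$\nu_n(I)\to|I|\quad\text{for every bounded interval }I.\tag{U}$$

By monotonicity, the convergence in (U) is uniform over subintervals of a bounded set. So for any fixed $\epsilon$ and $T$, the measure $\nu_n$ is eventually $(\epsilon,\epsilon)$-uniform at every point of $[-T,T]$.

**Lemma 4.1.** *Assume (U). Let $\tilde k_j=\tilde k_{jn}\ge0$ be numbers such that, whenever $0<\delta<\kappa$, eventually*

$$\{j:k_j\le\kappa-\delta\}\subset\{j:\tilde k_j\le\kappa\}\subset\{j:k_j\le\kappa+\delta\}.$$

*If $\varphi$ is Riemann integrable with compact support, then $\sum_j\varphi(\tilde k_j)u_j(s)u_j(t)\to K(s-t)$ locally uniformly in $(s,t)$.*

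*Proof.* By Lemma 3.3, $\Delta_0(\kappa;s,t)\to0$ locally uniformly in $(s,t)$, for each $\kappa$. Use $2|u_j(s)u_j(t)|\le u_j(s)^2+u_j(t)^2$. It shows that the sums over $\tilde k_j\le\kappa$ and over $k_j\le\kappa$ differ by at most $2\delta/\pi+o(1)$. This proves the claim for $1_{[0,\kappa]}$, and hence for linear combinations of such indicators.

For general $\varphi$ there are two such combinations $\varphi',\varphi''$ with $|\varphi-\varphi'|\le\varphi''$ and $\int\varphi''$ arbitrarily small. Replacing $\varphi$ by $\varphi'$ changes the sum by at most

$$\tfrac12\sum_j\varphi''(\tilde k_j)\big(u_j(s)^2+u_j(t)^2\big)\to\pi^{-1}\int\varphi'',$$

and changes $K$ by at most $\pi^{-1}\int\varphi''$. ∎

Call a filter *admissible* if it is continuous almost everywhere and $\varphi(k)=O(k^{-2p})$ as $k\to\infty$.

**Theorem 2.** *The following statements are equivalent.*

*(a) Condition (U) holds.*

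*(b) For every admissible filter, $K_{\nu_n}(s,t)\to K(s-t)$ locally uniformly in $(s,t)$.*

*(c) This convergence holds for one admissible filter $\varphi\ge0$ with $K(0)>0$ and $k^{2p}\varphi(k)\to0$.*

*Proof.* Assume (a). Lemma 4.1, with $\tilde k_j=k_j$, applies to $\varphi1_{[0,\kappa]}$. For each fixed large $\kappa$, (3.6) shows that eventually

$$\sum_{k_j>\kappa}|\varphi(k_j)|u_j(s)^2\le C\kappa^{1-2p},$$

uniformly for bounded $s$. Letting $\kappa\to\infty$ gives (b). Clearly (b) implies (c).

We record a consequence. The measure $\nu/\tau$ has basis $\tau^{1/2}u_j$ and frequencies $\tau^{1/2p}k_j$. So, for admissible $\varphi$ and $\tau>0$,

$$\nu_n\to\tau\,dx\ \text{ vaguely}\quad\Longrightarrow\quad K_{\nu_n}(0,0)\to\tau^{1/2p-1}K(0).\tag{4.1}$$

Now assume (c). We proceed in three steps.

*Step 1: compactness.* Orthonormality gives

$$\int K_{\nu_n}(x,t)^2\,\nu_n(dx)=\sum_j\varphi(k_j)^2u_j(t)^2\le\|\varphi\|_\infty K_{\nu_n}(t,t).$$

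For $x$ in a fixed neighbourhood of $t$, eventually $K_{\nu_n}(x,t)\ge K(0)/2$. Hence the $\nu_n$ are locally bounded. It suffices to show that every vague subsequential limit $\nu_*$ is Lebesgue measure.

*Step 2: $\nu_*$ is translation invariant.* Put $P=(-D^2)^p$ and $f_j=\int fu_j\,d\nu_n$. For real $f,g\in C_c^\infty$, (2.2) gives $\int(Pf)u_j\,dx=\lambda_jf_j$. Therefore

$$\iint Pf(s)\,K_{\nu_n}(s,t)\,g(t)\,ds\,\nu_n(dt)=\sum_j\varphi(k_j)\lambda_jf_jg_j,$$

which is symmetric in $f$ and $g$. Let $S$ be the even distribution $PK$. In the limit,

$$\int(S*f)\,g\,d\nu_*=\int(S*g)\,f\,d\nu_*.$$

This identity is inherited by the translates of $\nu_*$, and hence by any smooth mollification $v$ of $\nu_*$. It then says that $S(t-s)\{v(t)-v(s)\}=0$ as a distribution on $\mathbb R^2$. So every point of $\operatorname{supp}S$ is a period of $v$.

The Fourier transform of $S$ is $k^{2p}\varphi(|k|)$. It is bounded, is not almost everywhere zero, and tends to zero at infinity. The transform of $\chi S$ therefore tends to zero for every $\chi\in C_c^\infty$. This is impossible for a nonzero distribution supported at one point. Thus $\operatorname{supp}S$ is nonempty and has no isolated point. It follows that $v$ has arbitrarily small periods and is constant. Hence $\nu_*=\tau\,dx$ for some $\tau\ge0$.

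*Step 3: $\tau=1$.* Suppose $\tau=0$, and take a nonzero real $f\in C_c^\infty$. Since $\sum\lambda_jf_j^2\le\|D^pf\|_2^2$, for every $\kappa$ we have

$$\iint Pf(s)K_{\nu_n}(s,t)Pf(t)\,ds\,dt=\sum_j\varphi(k_j)\lambda_j^2f_j^2\le\|\varphi\|_\infty\kappa^{4p}\int f^2d\nu_n+\|D^pf\|_2^2\sup_{k>\kappa}k^{2p}\varphi(k).$$

Let $n\to\infty$ along the subsequence, and then $\kappa\to\infty$. The right side tends to zero. The left side tends to $(2\pi)^{-1}\int k^{4p}\varphi(|k|)|\hat f(k)|^2dk$, which is positive because $\hat f$ is entire. Therefore $\tau>0$, and (4.1) forces $\tau=1$. ∎

## 5. Lower bounds

To show that $\rho_0,\rho_1,\rho_2$ are the right orders, we let the design density oscillate at twice the frequency at which the filter is singular. The idea is that of the Wigner–von Neumann resonance for Schrödinger operators.

Let $|w|\le1/2$ and $W(x)=\int_0^x(1+w)$. For an integer $q$, let $\nu^q$ put mass $1/q$ at the points $W^{-1}(j/q)$, $|j|\le q^2$. This is a magnified design, with $n=2q^2+1$, $y=1/2$, $b=1/4q$ and $\ell_0=q/nb$. For intervals $I\subset[-q/2,q/2]$,

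$$\Big|\nu^q(I)-\int_I(1+w)\Big|\le1/q.\tag{5.1}$$

If $|w(x)|\le(\epsilon+\theta|x|)/4$, then $\nu^q$ is $(\epsilon,\theta)$-uniform at $0$ for large $q$.

**Lemma 5.1.** *Let $w$ have compact support, with $\|w\|_1\le1$ and $\|w\|_\infty\le\epsilon_0$. For $r=0,1$, the errors belonging to $\nu^q$ satisfy*

$$\limsup_{q\to\infty}\Big|\Delta_r(1;0,0)-\int wQ_r\,dx\Big|\le C\|w\|_1\|w\|_\infty .$$

*The functions $Q_r$ depend only on $p$, and for $x\ge1$*

$$Q_0(x)=\frac{\cos2x}{4\pi px}+O(x^{-2}),\qquad Q_1(x)=\frac{\sin2x}{4\pi x^2}+O(x^{-3}).$$

*Proof.* Let $z=e^{\pm i\alpha}$, $0<\alpha\le\pi$, and put $B(\alpha)=\min(\|w\|_1,\,2\pi p\|w\|_\infty/\alpha)$. By (2.5), the map $f\mapsto z\,g_z*(wf)$ has norm at most $B(\alpha)/2\le1/2$ on bounded functions. The Neumann series therefore solves $v_z=g_z+z\,g_z*(wv_z)$, and

$$|v_z|\le1,\qquad\Big|v_z(0)-g_z(0)-z\int wg_z^2\Big|\le B(\alpha)^2.\tag{5.2}$$

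The function $v_z$ lies in $W_2^p(\mathbb R)$, with norm bounded for $\alpha\ge a>0$. It satisfies (2.3) for $f\in W_2^p(\mathbb R)$, with $s=0$ and with $(1+w)dx$ in place of $d\nu$.

Now use (3.4) and (3.5) with $s=t=0$ and $R=\lfloor q/2\rfloor$, with $v_z$ in place of $g$, and with $(1+w)dx$ in place of $dx$. By (5.1) and (3.1),

$$|G_z(0,0)-v_z(0)|\le Cq^{-1}\|v_z\|_{W_2^p}\big(|G_z(0,0)|/\alpha\big)^{1/2}.$$

So $G_z(0,0)\to v_z(0)$ uniformly on $\Gamma$, for fixed $a$.

Apply Lemma 3.2 with $F(z)=G_z(0,0)-g_z(0)$ and let $q\to\infty$. Since $|v_\zeta(0)|\le1$, the remainder, estimated as in (3.7), and the term with $F(\zeta)$ are both $O(a^{r+1})$. Then let $a\to0$. Use (5.2) and $\int_0^\pi B(\alpha)^2d\alpha\le C\|w\|_1\|w\|_\infty$. This proves the first claim, with

$$Q_r(x)=-\frac1{2\pi i}\int_{|z|=1}(1-z)^rz\,g_z(x)^2\,dz .$$

By conjugation symmetry and (2.4), for $x>0$,

$$Q_r(x)=\frac1{2\pi p}\operatorname{Im}\int_1^{e^{i\pi/2p}}(1-\xi^{2p})^r\,\xi\,\Big(\sum_{l=0}^{p-1}\omega^le^{i\omega^l\xi x}\Big)^2d\xi,$$

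where the path runs along the unit circle. All terms of the square except $e^{2i\xi x}$ are $O(e^{-cx})$ on the path. Integrate that term repeatedly by parts. The upper endpoint contributes $O(e^{-cx})$. The lower endpoint contributes $-e^{2ix}/2ix+O(x^{-2})$ if $r=0$, and $pe^{2ix}/2x^2+O(x^{-3})$ if $r=1$. ∎

**Theorem 3.** *There are $c,\epsilon_1>0$, depending only on $p$, with the following property. For $0<\theta\le\epsilon\le\epsilon_1$ and each of the filters $\varphi_r=(1-k^p)_+^r$, $r=0,1,2$, some magnified design $\nu$ is $(\epsilon,\theta)$-uniform at $0$ and satisfies*

$$|K_\nu(0,0)-K(0)|\ge c\rho_r .$$

*Proof.* It suffices to attain each summand of $\rho_r$ separately. We take $\nu=\nu^q$ with $q$ large. Each $w$ below vanishes outside the interval indicated.

*The term $\epsilon$.* Take $w=\epsilon/4$ on the whole line and apply (4.1).

*The term $\epsilon\log(1/\epsilon)$ for $r=0$.* Take $w=(\epsilon/4)\cos2x$ on $[1,1/\epsilon]$. Then

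$$\int wQ_0=\frac{\epsilon\log(1/\epsilon)}{32\pi p}+O(\epsilon),$$

and the remainder in Lemma 5.1 is $O(\epsilon)$.

*The term $\sqrt\theta$ for $r=0$.* Take $w=(\theta x/4)\cos2x$ on $[1,R]$, where $R=\delta\theta^{-1/2}$. Then

$$\int wQ_0=\frac{\theta R}{32\pi p}+O(\theta\log R).$$

The remainder is at most $C\theta^2R^3=C\delta^2\theta R$. Choose $\delta$ small, and then $\epsilon_1$ small.

*The term $\theta\log(1/\theta)$ for $r=1$.* Take $w=(\theta x/4)\sin2x$ on $[1,\theta^{-1/4}]$. Then

$$\int wQ_1=\frac{\theta\log(1/\theta)}{128\pi}+O(\theta),$$

and the remainder is $O(\theta^{5/4})$. This is the error for the filter $(1-k^{2p})_+$. To pass to $\varphi_1$, write $\varphi_1=\frac12(1-k^{2p})_++\frac12\varphi_2$. The present design is $(\theta,\theta)$-uniform at $0$, so by Theorem 1 the error for $\varphi_2$ is $O(\theta)$. ∎

## 6. Filtering by index

For the estimator (1.2) we must also locate the $j$-th eigenvalue, and this involves the whole design. Let $\ell$ be a continuous positive density on $[0,1]$, with distribution function $L$ and modulus of continuity $\Omega$. Put

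$$V=\int_0^1\ell^{1/2p}dx,\qquad d_n(h)=h^{-1}\sup_{I\subset[0,1],\,|I|\le h}\Big|\mu_n(I)-\int_I\ell\Big| .$$

For fixed $c>0$, $d_n(ch)$ is at most a constant times $d_n(h)$. Constants may now depend on $\ell$, and on the quantities $A$ and $q$ introduced below. Let $\mathcal N(\kappa)=\#\{j:\gamma_j<\kappa^{2p}\}$. The following version of Weyl's law is proved by the usual bracketing argument.

**Lemma 6.1.** *If $\kappa\ge1$ and $\delta=\Omega(\kappa^{-1/2})+d_n(1/\kappa)$ is sufficiently small, then*

$$|\mathcal N(\kappa)-V\kappa/\pi|\le C(\kappa\delta+\sqrt\kappa).$$

*Proof.* The number $\mathcal N(\kappa)$ is the negative index of the form $\int(D^pf)^2-\kappa^{2p}\int f^2d\mu_n$ on $W_2^p(0,1)$. Partition $[0,1]$ into $m=\lceil\sqrt\kappa\rceil$ equal intervals $J$, and let $\ell_J$ be the value of $\ell$ at the midpoint of $J$. Cut each $J$ into pieces of length between $1/2\kappa$ and $1/\kappa$. The rescaled inequalities (3.1) and (3.2) on these pieces give

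$$\Big|\int_Jf^2d\mu_n-\ell_J\int_Jf^2\Big|\le C\delta\Big(\int_Jf^2+\kappa^{-2p}\int_J(D^pf)^2\Big).$$

So the part of the form belonging to $J$ lies between the two forms

$$(1\pm C\delta)\int_J(D^pf)^2-\kappa^{2p}(\ell_J\mp C\delta)\int_Jf^2 .$$

Both have negative index $\pi^{-1}\kappa\ell_J^{1/2p}|J|(1+O(\delta))+O(1)$. Indeed, this follows from Fourier series on the periodic subspace of $W_2^p(J)$, which has codimension $p$. Finally, $W_2^p(0,1)$ has codimension $p(m-1)$ in $\bigoplus_JW_2^p(J)$. Summing over $J$ proves the lemma. ∎

The filters allowed by (1.3) may decay much more slowly than $k^{-2p}$. For these we assume that $\ell$ is Hölder continuous with some exponent $\beta\in(0,1]$, and that for some constant $A$

$$\sup|L_n-L|\le A/n,\qquad x_{i+1}-x_i\ge1/(An).\tag{6.1}$$

The quantile design $x_i=L^{-1}((i-1/2)/n)$ satisfies (6.1). Define

$$w_m(x)=h\sum_{j:\ m\le\pi(j-1)h<m+1}\psi_j(x)^2 .$$

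**Lemma 6.2.** *Assume that $\ell$ is positive and Hölder continuous and that (6.1) holds. Let $nh$ be sufficiently large and $h\le x\le1-h$. For every $q'>1$,*

$$\sum_{m\ge1}\big(w_m(x)/m\big)^{q'}\le C_{q'} .$$

*Proof.* Put $\tau(\kappa)=(\kappa h)^{-\beta/2}+(\kappa/n)^{1/2}$, and let $C_1/h\le\kappa\le n/C_1$ with $C_1$ large. Magnify as in (2.1), with $y=x$, $\ell_0=\ell(x)$, and $1/\kappa$ in place of $h$. A subinterval of $[0,1]$ corresponding to an interval $I$ with $|I|\le1$ and $\operatorname{dist}(0,I)=d$ has magnified discrepancy at most

$$C\kappa/n+C\kappa^{-\beta}(d+1).$$

Set $\theta=C(\kappa h)^{-\beta}$ with $C$ large. For $d\le1/\theta$ the interval lies within $h$ of $x$, hence inside $[0,1]$. So the magnified design is $(\epsilon,\theta)$-uniform at $0$ with $\epsilon=\theta+C\kappa/n$, and $\epsilon\le\epsilon_0/4$ by the choice of $C_1$. Lemmas 3.3 and 6.1 now give

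$$\sum_{\gamma_j\le\kappa^{2p}}\psi_j(x)^2=\frac\kappa\pi\,\ell(x)^{1/2p-1}+O(\kappa\tau(\kappa)),\qquad\mathcal N(\kappa)=\frac{V\kappa}\pi+O(\kappa\tau(\kappa)).$$

Use these at $\kappa=(\pi J/V)(1\pm C\tau(J))$. By monotonicity, for a large $C_2$ and $C_2/h\le J\le n/C_2$,

$$\sum_{j\le J}\psi_j(x)^2=V^{-1}\ell(x)^{1/2p-1}J+O(J\tau(J)).\tag{6.2}$$

We extend (6.2) up to $J=n$. By the separation in (6.1), any data $f(x_i)$ can be interpolated by disjoint smooth bumps of width of order $1/n$. This interpolant has roughness at most $Cn^{2p}\int f^2d\mu_n$, and the natural spline has no more. Hence $\gamma_n\le Cn^{2p}$. Magnifying with $\kappa=n/C_1$ and using (3.6), we get

$$\sum_{j\le n}\psi_j(x)^2\le Cn^{2p}\sum_j\frac{\psi_j(x)^2}{\gamma_j+\kappa^{2p}}\le Cn .$$

As $\tau(J)\ge c$ for $J\ge n/C_2$, formula (6.2) holds in this range too.

It follows that $\sum_{m<2M}w_m\le CM$ for $M\ge1$. Taking differences in (6.2) gives

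$$w_m/m\le C\big\{m^{-\beta/2}+(m/nh)^{1/2}\big\},\qquad1\le m\le\pi nh;$$

bounded values of $m$ are covered by the preceding estimate. For $m>\pi nh$ we have $w_m=0$. Therefore

$$\sum_{M\le m<2M}(w_m/m)^{q'}\le C\big\{M^{-\beta/2}+(M/nh)^{1/2}\big\}^{q'-1}.$$

The sum of the right side over $M=1,2,4,\ldots\le\pi nh$ is bounded. ∎

These lemmas combine to settle the conjecture.

**Theorem 4.** *Let $p\ge1$, and let $\ell$ be a continuous positive density on $[0,1]$. Let $h=h_n\to0$, and let $y=y_n$ satisfy $\min(y,1-y)/h\to\infty$. Let $H$ be the weight function of the estimator (1.2). Assume one of the following.*

*(i) $d_n(h)\to0$, and $\varphi$ is Riemann integrable with compact support.*

*(ii) $\ell$ is Hölder continuous, (6.1) holds, $nh\to\infty$, $\varphi$ is locally Riemann integrable, and for some $1<q<\infty$*

$$\sum_{m\ge1}\Big(m\sup_{[m,m+1]}|\varphi|\Big)^q<\infty.\tag{6.3}$$

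*Then, with $b=Vh\,\ell(y)^{-1/2p}$,*

$$\ell(y)\,b\,H(y+bs,\,y+bt)\to K(s-t)$$

*locally uniformly in $(s,t)$. Every kernel admitted by Härdle and Nussbaum has a filter satisfying the requirements in (ii), with $q=2$.*

*Proof.* Magnify as in (2.1), with $\ell_0=\ell(y)$ and $Vh$ in place of $h$. In both cases $d_n(h)\to0$. Since $\ell$ is uniformly continuous and bounded below, (U) holds. By Lemma 6.1,

$$\pi h\,\#\{j:k_j<\kappa\}\to\kappa\qquad\text{for each }\kappa>0.$$

Thus $\tilde k_j=\pi(j-1)h$ satisfies the hypothesis of Lemma 4.1. This proves case (i).

In case (ii), apply case (i) to $\varphi1_{[0,M)}$. Put $x=y+bs$ and $x'=y+bt$. By Hölder's inequality and Lemma 6.2, the remaining terms of $\ell(y)bH(x,x')$ add up to at most

$$C\sum_{m\ge M}\sup_{[m,m+1]}|\varphi|\,\big(w_m(x)+w_m(x')\big)\le C\Big(\sum_{m\ge M}\big(m\sup_{[m,m+1]}|\varphi|\big)^q\Big)^{1/q}.$$

This tends to zero as $M\to\infty$, uniformly in large $n$. By Hölder's inequality again, so does $\int_M^\infty|\varphi|$.

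Finally, if $K$ is integrable and satisfies (1.3), then $\varphi$ is continuous and $k\varphi(k)\in W_2^1$. Summing the Sobolev inequality over unit intervals gives (6.3) with $q=2$. ∎

Since the sequences $h_n$ and $y_n$ are arbitrary, the convergence is uniform over $y\in[\delta,1-\delta]$ and $h\in[\underline h_n,\overline h_n]$ in case (ii), whenever $\overline h_n\to0$ and $n\underline h_n\to\infty$. For $p=1$ and $\ell\equiv1$ we have $b=h$, and we recover the theorem of Härdle and Nussbaum.

## 7. Remarks

For a concrete form of Theorem 1, let $\ell$ be positive and Lipschitz, let $\sup|L_n-L|=O(1/n)$, and fix an interior point $y$. For bounded $s,t$ one may take $\theta=Ch$ and $\epsilon=C(h+1/nh)$. For every $p$, the error of the equivalent kernel is then:

| Filter in (1.1) | Error |
|---|---|
| class $\mathcal F_2$ | $O(h+1/nh)$ |
| minimax spline | $O(h\log(1/h)+1/nh)$ |
| spectral cut-off | $O(\sqrt h+\log(nh)/nh)$ |

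Theorem 3 concerns the worst $(\epsilon,\theta)$-uniform design. It does not exclude better rates for a particular smooth density.

Random designs are covered by Theorem 2. Let the $x_i$ be drawn independently from any distribution whose distribution function has a derivative $\ell_0>0$ at $y$. If $h\to0$ and $nh\to\infty$, then $\nu_n(I)$ has mean tending to $|I|$ and variance $O(1/nh)$. Passing to almost surely convergent subsequences, we obtain statement (b) in probability. The condition $nh\to\infty$ is necessary for (U), because each atom of $\nu_n$ has mass at least $1/n\ell_0b$.

The equivalence carries over to the variance. For uncorrelated errors of variance $\sigma^2$, the estimator (1.1) satisfies

$$n\ell_0b\operatorname{Var}\hat m(y)=\sigma^2\sum_j\varphi(k_j)^2u_j(0)^2 .$$

If (U) holds and $\varphi$ is admissible, Theorem 2 applied to $\varphi^2$ shows that this tends to $\sigma^2\int K^2$.

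We have not treated points within a bounded number of bandwidths of the boundary. There (U) fails, so by Theorem 2 the minimax spline and spectral cut-off do not have the interior kernel. Nor have we proved off-diagonal decay of the weights, of the kind Nychka (1995) obtained for the classical spline.

## References

Abramovich, F. and Grinshtein, V. (1999). Derivation of equivalent kernel for general spline smoothing: a systematic approach. *Bernoulli, 5, 359–379.*

Agmon, S. and Kannai, Y. (1967). On the asymptotic behavior of spectral functions and resolvent kernels of elliptic operators. *Israel J. Math., 5, 1–30.*

Bach, P. (2026). Truly optimal low rank thin plate spline smoothing using a truncated Demmler-Reinsch basis. *arXiv:2609.30046.*

Eckhardt, J., Kostenko, A. and Teschl, G. (2018). Spectral asymptotics for canonical systems. *J. Reine Angew. Math., 736, 285–315.*

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Equivalent kernels for smoothing splines. *J. Integral Equations Appl., 18, 197–225.*

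Eichinger, B., Lukić, M. and Woracek, H. (2024). Necessary and sufficient conditions for universality limits. *arXiv:2409.18045.*

Härdle, W. and Nussbaum, M. (1994). Kernel estimation: the equivalent spline smoothing method. *Reissued as IRTG 1792 Discussion Paper 2020-010, Humboldt-Universität zu Berlin.*

Messer, K. (1991). A comparison of a spline estimate to its equivalent kernel estimate. *Annals of Statistics, 19, 817–829.*

Miyazaki, Y. (2009). Spectral asymptotics for Dirichlet elliptic operators with non-smooth coefficients. *Osaka J. Math., 46, 441–460.*

Nychka, D. (1995). Splines as local smoothers. *Annals of Statistics, 23, 1175–1197.*

Pleijel, Å. (1963). On a theorem by P. Malliavin. *Israel J. Math., 1, 166–168.*

Sadov, S. Y. (2011). Two analogs of Pleijel's inequality. *arXiv:1103.1175.*

Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. *Biometrika, 103, 121–131.*

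Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics, 12, 898–916.*

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Annals of Statistics, 13, 970–983.*
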